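# UNIFORM LIMIT THEOREMS FOR THE EQUI-ENERGY SAMPLER

Claude

*Autonomous unpublished manuscript*

In their discussion [3] of the equi-energy (EE) sampler of Kou, Zhou and Wong [10] (KZW below), Atchadé and Liu (AL) state an ergodic theorem for one bounded function at a time. They assume that every local kernel is minorized by its target. Quantiles, credible regions and optimizers computed from a run, however, depend on infinitely many averages at once.

This note compares the EE sampler with independent sampling over an arbitrary countable, uniformly bounded class of functions, with no entropy condition. The first part gives upper bounds, assuming that the local moves connect the energy rings. If the hottest chain is ergodic, the sampler inherits the uniform strong law from independent sampling. If that chain is uniformly ergodic, the sampler also inherits the uniform central limit theorem and every polynomial rate up to $n^{-1/2}$, and in general it loses at most a power of a logarithm. The second part shows that, under the hypotheses of AL, the strong law has a converse and the power of the logarithm is optimal.

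**1. The equi-energy algorithm.** Let $(\mathcal X,\mathcal B)$ be countably generated and let $h:\mathcal X\to[H_0,\infty)$ be the energy. Levels $H_0<\dots<H_{K+1}=\infty$ define the rings $D_j=\{H_j\le h<H_{j+1}\}$, $0\le j\le K$. For temperatures $1=T_0<\dots<T_K$, the probability $\pi^{(i)}$ has density proportional to $e^{-h/T_i}$. The flattened densities $e^{-(h\vee H_i)/T_i}$ of KZW may be used instead. All we need is that $w_i=d\pi^{(i)}/d\pi^{(i+1)}$ is positive and bounded above.

Let $T^{(i)}$ be a transition kernel preserving $\pi^{(i)}$. Fix $p\in(0,1)$ and a head start $N\ge0$, and write
$$\hat\pi^{(i)}_n=\frac1n\sum_{k=1}^n\delta_{X^{(i)}_k},\qquad \alpha^{(i)}(x,y)=1\wedge\frac{w_i(y)}{w_i(x)}.$$

ALGORITHM 1.1 (*Equi-energy sampling*).

*Hottest chain.* $X^{(K)}$ is a Markov chain with kernel $T^{(K)}$ and any initial law.

*Initialization.* For $i<K$, the law of $X_1^{(i)}$ is arbitrary and may depend on the hotter chains. This allows for a burn-in.

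*Recursion.* Suppose $X_k^{(i)}=x\in D_j$, and put $\theta=\hat\pi^{(i+1)}_{k+N}$. If $\theta(D_j)=0$, move by $T^{(i)}$. Otherwise, move by $T^{(i)}$ with probability $1-p$. With probability $p$, draw $y\sim\theta(\cdot\mid D_j)$ and accept it with probability $\alpha^{(i)}(x,y)$, staying at $x$ on rejection.

We denote this transition by $P^{(i)}_\theta$. Given the full trajectories of the hotter chains, $X^{(i)}$ is a nonhomogeneous Markov chain. Let $\mu_k^{(i)}$ be the corresponding conditional law of $X_k^{(i)}$ (its ordinary law when $i=K$). We use the following conditions.

**(A)** All $\pi^{(i)}(D_j)$ are positive. For each $i<K$, the directed graph with an edge $j\to j'$ whenever $\int_{D_j}\pi^{(i)}(dx)T^{(i)}(x,D_{j'})>0$ is strongly connected.

**(B)** For every $x$, $(T^{(K)})^n(x,\cdot)\to\pi^{(K)}$ in total variation.

**(B′)** $T^{(K)}$ is uniformly ergodic: for some $m$, some $\varepsilon>0$ and some probability $\nu$, $(T^{(K)})^m(x,\cdot)\ge\varepsilon\nu$ for all $x$.

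**(M)** All $\pi^{(i)}(D_j)$ are positive, and $T^{(i)}(x,\cdot)\ge\varepsilon_i\pi^{(i)}$ for all $i$ and $x$, with $\varepsilon_i>0$.

Condition (A) is a form of KZW's requirement that the local moves join adjacent rings. Condition (M) is the hypothesis of AL, and it implies the other three. Their conclusion ([3], Theorem 3.1) is that, for each bounded measurable $f$,
$$\mathbb E f(X_n^{(i)})\to\pi^{(i)}(f)\quad\text{and}\quad\hat\pi_n^{(i)}(f)\to\pi^{(i)}(f)\ \text{ a.s.}\tag{1.1}$$

Andrieu, Jasra, Doucet and Del Moral [2] observed that the argument of AL does not correspond to the algorithm as implemented, and they proved a strong law for two levels. Hua and Kou [9] settled countable state spaces. Fort, Moulines and Priouret [6] treated any number of levels with a single ring, and Schreck, Fort and Moulines [14] allowed smoothed and adaptive rings. These last two papers assume geometric drift at every level. They also cover some unbounded functions, which we do not. Finite-dimensional central limit theorems for related interacting samplers are in [4] and [7]. We know of no earlier result for the EE sampler that is uniform over a general class of functions.

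**2. Comparison of the EE sampler and independent sampling.** A *class* is a countable set $\mathcal F$ of measurable functions with $|f|\le1$. We write $\|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\nu(f)|$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Fix a level $i$ and put $L=K-i$. The benchmark is
$$r_n=r_n(\mathcal F)=\mathbb E\Big\|\frac1n\sum_{k=1}^n\delta_{Z_k}-\pi^{(i)}\Big\|_{\mathcal F},\qquad Z_k\ \text{i.i.d. with law }\pi^{(i)}.$$
The class is Glivenko–Cantelli for $\pi^{(i)}$ exactly when $r_n\to0$. By Jensen's inequality, $r_n$ is nonincreasing and $nr_n$ is nondecreasing.

THEOREM 2.1. *Assume* (A), *and let $\mathcal F$ be a class.*

(a) *If* (B) *holds and $r_n\to0$, then almost surely*
$$\|\hat\pi_n^{(i)}-\pi^{(i)}\|_{\mathcal F}\to0\quad\text{and}\quad\|\mu_n^{(i)}-\pi^{(i)}\|_{\mathcal F}\to0.$$

(b) *If* (B′) *holds, then for all $n\ge1$ and $q\ge1$,*
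$$\big\|\,\|\hat\pi_n^{(i)}-\pi^{(i)}\|_{\mathcal F}\big\|_q\le C\sum_{t\ge0}(1+t)^L2^{-t}\,r_{\lceil n2^{-t}\rceil}+C\sqrt{q/n}.\tag{2.1}$$
*In particular,*
$$\big\|\,\|\hat\pi_n^{(i)}-\pi^{(i)}\|_{\mathcal F}\big\|_q\le C\,r_n\log^{L+1}(4/r_n)+C\sqrt{q/n}.\tag{2.2}$$
*The constant depends on the sampler, but not on $\mathcal F$, $n$, $q$ or the initial laws.*

(c) *If* (B′) *holds and $\mathcal F$ is Donsker for $\pi^{(i)}$, then $\sqrt n(\hat\pi_n^{(i)}-\pi^{(i)})$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process.*

For example, part (a) with a single function gives (1.1) with no minorization, drift or continuity assumption. If $r_n\le An^{-a}$ for all $n$, where $0<a\le1/2$, then (2.1) is at most $C(An^{-a}+\sqrt{q/n})$, with no logarithm. By Markov's inequality, the error exceeds $e$ times the right side of (2.1) with probability at most $e^{-q}$.

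The next result gives lower bounds.

THEOREM 2.2. (a) *Under* (M), *for every class and every $n\ge2$,*
$$\mathbb E\|\hat\pi_n^{(i)}-\pi^{(i)}\|_{\mathcal F}\ge\tfrac14(1-p)^2\varepsilon_i^2\,r_n .$$

(b) *For all $K$ and $i\le K$, there are a sampler satisfying* (M), *a class with $r_n\to0$ and a constant $c>0$ such that, for infinitely many $n$, we have $r_n\ge n^{-1/3}/2$ and*
$$\mathbb E\|\hat\pi_n^{(i)}-\pi^{(i)}\|_{\mathcal F}\ge c\,r_n\log^{L+1}(4/r_n).$$

Thus, under the hypotheses of AL, their strong law is uniform over $\mathcal F$ *if and only if* $\mathcal F$ is Glivenko–Cantelli. Also, the exponent in (2.2) cannot be lowered. If $r_n$ is positive and regularly varying, the mean error under (M) is of exact order $r_n$. Indeed, some $f$ then has positive variance, so $r_n\ge c_{\mathcal F}n^{-1/2}$, and Potter's bounds give $r_s\le C_{\mathcal F}(n/s)^{3/4}r_n$ for $s\le n$.

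Theorem 2.1(a) resembles the theorem of Nobel and Dembo [12], by which Glivenko–Cantelli classes remain so for stationary absolutely regular sequences. Ergodicity alone does not suffice for such a transfer [1]. For homogeneous Harris chains, uniform limit theorems and rates under entropy conditions are in [11] and [5]. The use of all smaller sample sizes in (2.1) is similar to the multiplier inequality of Han and Wellner [8].

The obstacle for the EE sampler is that the conditional laws $\mu_k^{(i)}$ have atoms at the stored states, so they need not approach $\pi^{(i)}$ in total variation. We therefore measure the complexity of $\mathcal F$ under arbitrary finite measures, and we carry a bound on its complexity under the stored sample down the ladder. Section 3 proves a general inequality for nonhomogeneous chains. Section 4 deduces Theorem 2.1 from it, and Section 5 proves Theorem 2.2.

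**3. An inequality for nonhomogeneous Markov chains.** Let $\mu$ be a finite measure with mass $|\mu|$. Let $(Z_a)$ be a Poisson process with intensity $\mu$, and let $(\sigma_a)$ be independent uniform signs. Define
$$\rho(\mu)=\rho_{\mathcal F}(\mu)=\mathbb E\Big\|\sum_a\sigma_a\delta_{Z_a}\Big\|_{\mathcal F},\qquad\Phi_L(\mu)=\sum_{t\ge0}(1+t)^L\rho(2^{-t}\mu).$$
The letter $Q$ denotes a sub-Markov kernel on $\mathcal X$. A random point with a subprobability law is absent with the remaining probability, and it then contributes nothing to sums.

PROPOSITION 3.1. *Let $X_1,\dots,X_n$ be a Markov chain with kernels $P_k$. Suppose that $P_k\cdots P_{k+m-1}(x,\cdot)\ge\varepsilon\nu_k$ for all $x$ and all $k\le n-m$, where the $\nu_k$ are probabilities. Put $\xi=\sum_k\delta_{X_k}$ and $M=\mathbb E\xi$. Then, for $q\ge1$ and $0<\lambda\le1$,*
$$\big\|\,\|\xi-M\|_{\mathcal F}\big\|_q\le C[\Phi_0(M)+\sqrt{qn}],\qquad\|\rho(\lambda\xi Q)\|_q\le C[\Phi_0(\lambda MQ)+\lambda\sqrt{qn}],$$
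*with $C=C(m,\varepsilon)$. For $q=1$ the square-root terms can be omitted.*

We first collect the elementary properties of $\rho$. Part (b) below is Le Cam's Poissonization argument.

LEMMA 3.1. (a) *$\rho$ is nondecreasing and subadditive, and $\rho(\mu)\le|\mu|$. In particular, $\rho(a\mu)\le\lceil a\rceil\rho(\mu)$.*

(b) *If finitely many independent points $Z_a$ have subprobability laws $\nu_a$, then $\mathbb E\|\sum\sigma_a\delta_{Z_a}\|_{\mathcal F}\le2\rho(\sum\nu_a)$.*

(c) *$\rho_{Q\mathcal F}(\mu)\le\rho_{\mathcal F}(\mu Q)$.*

(d) *If $r_n$ is computed under a probability $\nu$, then for $n\ge1$ and $s>0$,*
$$nr_n\le4\rho(n\nu),\qquad\rho(s\nu)\le8s\,r_{\lceil s\rceil}+\sqrt s\,\|\nu\|_{\mathcal F}.$$

PROOF. Part (a) follows by superposing Poisson processes, since adding an independent centered term cannot decrease a mean norm.

For (b), replace each $Z_a$ by a Poisson(1) number of independent copies. This gives a Poisson process with intensity $\sum\nu_a$. Keep only the first copy, when there is one, and average over the Poisson numbers. By Jensen's inequality, $\rho(\sum\nu_a)$ is at least $1-e^{-1}$ times the left side.

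For (c), move each Poisson point by $Q$ and apply Jensen's inequality.

The first bound in (d) is symmetrization followed by (b). For the second, let $R(k)=\mathbb E\|\sum_{a\le k}\sigma_a(\delta_{Z_a}-\nu)\|_{\mathcal F}$ with $Z_a$ i.i.d. Then $R$ is nondecreasing and subadditive, $R(k)\le2kr_k$, and $R(1)=r_1$. The mean of $R$ at a Poisson($s$) argument is therefore at most $2R(\lceil s\rceil)\le 8sr_{\lceil s\rceil}$ if $s\ge1$, and at most $sr_1$ if $s<1$. Removing the centering costs at most $\sqrt s\|\nu\|_{\mathcal F}$. □

PROOF OF PROPOSITION 3.1. By treating the residue classes modulo $m$ separately, we may take $m=1$. We may also take $\varepsilon<1$ and continue the chain beyond time $n$ by a constant kernel. We use the splitting of [13]: at time $k$, an independent $\varepsilon$-coin decides whether $X_{k+1}$ is drawn afresh from $\nu_k$.

Changing one state changes the two variables of interest by at most $2$ and $2\lambda$. Two copies of the chain can be coupled to agree from the next successful coin onward. The increments of the Doob martingales are thus bounded by $2/\varepsilon$ and $2\lambda/\varepsilon$. By Azuma's inequality, the deviations from the means have $L^q$ norms at most $C\sqrt{qn}$ and $C\lambda\sqrt{qn}$. It remains to bound the means.

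Put $\beta=\varepsilon^2$, write $P_k=\beta\nu_k+(1-\beta)R_k$, and let $\nu_0$ be the law of $X_1$. For *every* $b\le n$, generate an independent excursion that starts at time $b$ from $\nu_{b-1}$. At each time $k\ge b$, it ends with probability $\beta$ and otherwise moves by $R_k$. The chain is obtained by using excursion 1, then the excursion that starts just after it ends, and so on. Excursion $b$ is used with probability at least $\beta$, independently of its own path. If $\nu_{b,k}$ is its subprobability law at time $k$, it follows that
$$\sum_{b\le k\le n}\nu_{b,k}\le\beta^{-1}M.\tag{3.1}$$

For the first mean, take two independent $\varepsilon$-split copies of the chain, with counting measures $\xi$ and $\tilde\xi$. Cut both whenever both coins succeed. Given the cutting times, the pairs of blocks are independent and each pair is exchangeable. The blocks of either copy are distributed as the used excursions. Let $\zeta_b$ be the counting measure of excursion $b$ up to time $n$. Then
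$$\mathbb E\|\xi-M\|_{\mathcal F}\le\mathbb E\|\xi-\tilde\xi\|_{\mathcal F}\le2\mathbb E\Big\|\sum_{b\text{ used}}\sigma_b\zeta_b\Big\|_{\mathcal F}\le2\mathbb E\Big\|\sum_{b\le n}\sigma_b\zeta_b\Big\|_{\mathcal F}.$$
Sort the points by the number $s\ge0$ of steps *remaining* in their excursion. For fixed $s$, each excursion contributes at most one point. By (3.1), the laws of these points sum to at most $(1-\beta)^sM$. Lemma 3.1(b) gives the bound $4\sum_s\rho((1-\beta)^sM)\le C\Phi_0(M)$.

For the second mean, give an excursion occupying times $b,\dots,b'$ an independent rate-$\lambda$ Poisson process of marks on $[b,b'+1)$. A mark in $[k,k+1)$ with $k\le n$ carries its own sign, and a point drawn by $Q$ from the state at time $k$. The signed sum over the used excursions has mean norm $\mathbb E\rho(\lambda\xi Q)$. Including the unused excursions can only increase this.

Now sort the marks by the number $s$ of later marks in the same excursion. The remaining lifetime is geometric and independent of the current state, and $\lambda\le1$. So, given that state, a mark has $s$ successors with probability at most $Cz^s$, where $C$ and $z<1$ depend only on $\beta$. By the Mecke formula and (3.1), the laws of the points with index $s$ sum to at most $Cz^s\lambda MQ$. Lemma 3.1(a) and (b) give the bound $C\Phi_0(\lambda MQ)$. □

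**4. Uniform convergence of the equi-energy sampler.** We prove Theorem 2.1 by induction down the ladder, after several lemmas on a single step. Fix $i<K$ and drop it from the notation. Write
$$\pi'=\pi^{(i+1)},\quad\theta_k=\hat\pi^{(i+1)}_{k+N},\quad P_k=P_{\theta_k},\quad S=P_{\pi'},\quad\xi_n=n\hat\pi_n^{(i)},\quad W=\sup w\ge1.$$
Let $\mathcal G$ be the $\sigma$-field generated by the hotter chains. Constants $c,C$ depend only on the sampler. The measure
$$\pi(dx)\pi'(dy)\alpha(x,y)=(w(x)\wedge w(y))\,\pi'(dx)\pi'(dy)\tag{4.1}$$
is symmetric, so $\pi S=\pi$.

Let $\mathcal T$ be the finite class of the functions $\mathbf 1_{D_j}$, $\mathbf 1_{D_j}w/W$ and $\mathbf 1_{D_j}(w/W)T(\cdot,D_{j'})$. Let $2\eta$ be the smallest positive value of $\pi'$ on $\mathcal T$. Call a probability $\theta$ *good* if $\|\theta-\pi'\|_{\mathcal T}\le\eta$.

LEMMA 4.1. *Let $m=2K+1$. There is $\varepsilon\in(0,1)$ such that every product of $m$ kernels $P_\theta$, with good and possibly different $\theta$, is minorized by $\varepsilon$ times a probability. Moreover, $S^m(x,\cdot)\ge\varepsilon\pi$ for all $x$.*

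PROOF. For good $\theta$ and $x\in D_j$,
$$P_\theta(x,dy)\ge p\,\mathbf 1_{D_j}(y)\,(w(y)/W)\,\theta(dy).$$
If $j\to j'$, a jump followed by a local move thus reaches $D_{j'}$ with probability at least $p(1-p)\eta$. Two attempted jumps, which have probability $p^2$, keep the chain in $D_j$. By (A), $2K$ steps lead from any point to each ring with probability at least $c$. One more step gives the minorant $cp(w/W)\theta$, where $\theta$ is the last measure used. Its mass is at least $cp\eta$, and for $\theta=\pi'$ it equals $cp\pi/W$. □

Consequently,
$$S^l=(1-\gamma_l)\pi+\gamma_lQ_l,\qquad\gamma_l=(1-\varepsilon)^{\lfloor l/m\rfloor},$$
where $Q_l$ is a Markov kernel preserving $\pi$.

Let $\mathcal I$ consist of the indicators of $D_j\cap\{w>u\}$ and $D_j\cap\{w\le u\}$ for rational $u\ge0$. Allowing real $u$ changes none of the suprema below. Put
$$\mathcal H_l=\mathcal T\cup\mathcal I\cup\{\varphi\,Q_l\psi:\varphi,\psi\in\mathcal I\},\qquad\Delta_k=\|\theta_k-\pi'\|_{\mathcal T\cup\mathcal I}+\|\mu_k-\pi\|_{\mathcal I}.$$
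If $Y\sim\pi'$ and $Y'\sim Q_l(Y,\cdot)$, then $(\varphi Q_l\psi)(Y)=\mathbb E[\varphi(Y)\psi(Y')\mid Y]$. The products $\varphi\otimes\psi$ form a Vapnik–Chervonenkis class, so their mean empirical error is at most $Cn^{-1/2}$ under every law ([15], Theorems 2.6.4 and 2.14.1). Jensen's inequality and Lemma 3.1(d) give
$$\rho_{\mathcal H_l}(s\pi')\le C\sqrt s\qquad\text{for all }l\ge0,\ s>0.\tag{4.2}$$

LEMMA 4.2. *For each class $\mathcal F$ there are nonrandom classes $\mathcal F_l$, with $\rho_{\mathcal F_l}(s\pi')\le\rho_{\mathcal F}(s\pi)$ for all $s$, such that*
$$\Delta_k\le\|\theta_k-\pi'\|_{\mathcal H_0}+2\gamma_{k-1}+C\sum_{l=0}^{k-2}\gamma_l\|\theta_{k-1-l}-\pi'\|_{\mathcal H_l},$$
$$\|\mu_k-\pi\|_{\mathcal F}\le2\gamma_{k-1}+C\sum_{l=0}^{k-2}\gamma_l\big(\|\theta_{k-1-l}-\pi'\|_{\mathcal F_l}+\Delta_{k-1-l}\big).$$

PROOF. Telescoping gives
$$\mu_k-\pi=\gamma_{k-1}(\mu_1-\pi)Q_{k-1}+\sum_{l=0}^{k-2}\gamma_l\,\mu_{k-1-l}(P_{k-1-l}-S)Q_l.\tag{4.3}$$
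For $|g|\le1$, define the bilinear form
$$\Gamma_j(\mu,\theta)=\iint_{D_j\times D_j}\alpha(x,y)(g(y)-g(x))\,\mu(dx)\theta(dy).$$
If the probability $\theta$ charges every ring, then for every probability $\mu$,
$$\mu(P_\theta-S)g=p\sum_j\Big[\frac{\Gamma_j(\mu,\theta-\pi')}{\pi'(D_j)}+\Big(\frac1{\theta(D_j)}-\frac1{\pi'(D_j)}\Big)\Gamma_j(\mu,\theta)\Big].\tag{4.4}$$
On a ring, $\alpha$ is a mixture of threshold indicators in either variable, because
$$\alpha(x,y)=\int_0^1\mathbf 1\{w(y)>sw(x)\}\,ds=\int_0^1\mathbf 1\{w(x)\le w(y)/s\}\,ds.\tag{4.5}$$
Hence the part of $\Gamma_j(\mu,\theta-\pi')$ containing $g(x)$ is at most $\|\theta-\pi'\|_{\mathcal I}$ in absolute value. Also $|\Gamma_j(\mu,\theta)|\le2\theta(D_j)$. Therefore
$$|\mu(P_\theta-S)g-(\theta-\pi')(v_\mu g)|\le C\|\theta-\pi'\|_{\mathcal I},\tag{4.6}$$
where
$$v_\mu(y)=\frac p{\pi'(D_j)}\int_{D_j}\alpha(x,y)\,\mu(dx),\qquad y\in D_j.$$
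If $\theta$ misses a ring, then $\|\theta-\pi'\|_{\mathcal I}\ge c$ and (4.6) holds trivially.

By (4.5), $v_\mu$ is a mixture of threshold indicators with total weight at most $C$. Taking $g=Q_l\psi$ with $\psi\in\mathcal I$ in (4.6), and using (4.3), gives the first inequality.

Next, (4.5) and (4.1) give
$$\sup|v_\mu-v_\pi|\le C\|\mu-\pi\|_{\mathcal I},\qquad v_\pi\le w.\tag{4.7}$$
The second inequality follows with $\mathcal F_l=\{(v_\pi/W)Q_lf:f\in\mathcal F\}$. The kernel $(v_\pi/W)Q_l$ is sub-Markov and maps $\pi'$ to a measure below $\pi$. Lemma 3.1(c) gives the stated bound on $\rho_{\mathcal F_l}$. □

We next dominate the conditional laws by the stored sample. Let $\tau_n$ be the least $\tau\in\{1,\dots,n\}$ such that $\theta_k$ is good for all $\tau\le k<n$. Put
$$\Theta_n=\sum_{k\le n}\theta_k,\qquad e_n=\tau_n+\sum_{k\le n}\Delta_k\,\theta_k(w<\Delta_k).$$

LEMMA 4.3. *There is a nonrandom sub-Markov kernel $G$ with $\pi'G\le\pi$ such that*
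$$\sum_{k=\tau_n}^n\mu_k\le C\Theta_nG+M_n',$$
*where $M'_n$ is a measure of mass at most $Ce_n$. Moreover, $e_n\le C(1+\sum_{k\le n}\Delta_k)$.*

PROOF. Suppose $\theta_k$ is good. From any state, a jump is attempted and rejected with probability at most $p(1-\eta)$. The accepted jumps have subprobability law at most $2v_{\mu_k}\theta_k$. By (4.7),
$$\mu_{k+1}\le\mu_kU+C\big(w+\Delta_k\mathbf 1_{\{w<\Delta_k\}}\big)\theta_k,\qquad U=(1-p)T+p(1-\eta)\mathrm{Id}.$$
Here $U\mathbf 1=1-p\eta$ and $\pi U=(1-p\eta)\pi$. Iterate from time $\tau_n$ and sum. This proves the first claim with
$$G(y,\cdot)=p\eta\,\frac{w(y)}W\sum_{l\ge0}U^l(y,\cdot),$$
for which $\pi'G=\pi/W$.

If $\tau_n=k+1>1$, then $\theta_k$ is not good. For $l\le k$ we have $\|\theta_l-\theta_k\|_{\mathcal T}\le2(k-l)/k$. Thus $\Delta_l\ge\eta/2$ for at least $\eta k/4$ indices $l\le k$, which proves the second claim. □

By Lemma 4.1, Proposition 3.1 applies to $X_{\tau_n},\dots,X_n$ conditionally on $\mathcal G$. Write $\|\cdot\|_{q,\mathcal G}$ for the conditional $L^q$ norm. Together with Lemma 4.3, we obtain
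$$\big\|\,\|\xi_n-n\pi\|_{\mathcal F}\big\|_{q,\mathcal G}\le\sum_{k\le n}\|\mu_k-\pi\|_{\mathcal F}+C[\Phi_0(\Theta_nG)+e_n+\sqrt{qn}],\tag{4.8}$$
$$\|\rho(\lambda\xi_nQ)\|_{q,\mathcal G}\le C[\Phi_0(\lambda\Theta_nGQ)+\lambda e_n+\lambda\sqrt{qn}].\tag{4.9}$$
Again, the square-root terms can be omitted when $q=1$.

The next lemma is the reason why each level costs only one logarithm. Put $n'=n+N$ and $\ell_t=2^{\lfloor t/2\rfloor}$. For real $s\ge0$, put $\xi'_s=\sum_{k\le s}\delta_{X_k^{(i+1)}}$.

LEMMA 4.4. *We have*
$$\Phi_0(\lambda\Theta_nQ)\le2\sum_{t,u\ge0}\rho\big(\lambda2^{-t/2}\,\xi'_{n'2^{-u\ell_t}}Q\big).\tag{4.10}$$
*For $L\ge1$ and every finite measure $\mu$,*
$$\sum_{t,u\ge0}\Phi_{L-1}(2^{-t/2-u\ell_t}\mu)\le6\sum_{s\ge0}\Phi_{L-1}(2^{-s}\mu)\le6\Phi_L(\mu).\tag{4.11}$$

PROOF. We have $\Theta_n\le\sum_{k\le n'}\xi'_k/k$. For an integer $\ell\ge1$, the sum of $1/k$ over $n'2^{-(u+1)\ell}<k\le n'2^{-u\ell}$ is at most $2\ell$. Hence
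$$\Theta_n\le2\ell\sum_{u\ge0}\xi'_{n'2^{-u\ell}}.\tag{4.12}$$
Use $\ell=\ell_t$ in the $t$th term of $\Phi_0$. Since $2^{-t}\ell_t\le2^{-t/2}$, this gives (4.10).

For an integer $s\ge0$, the number of pairs with $t/2+u\ell_t<s$ is at most $\sum_{t<2s}(1+s/\ell_t)\le6s$. Arranging the exponents in increasing order gives the first inequality in (4.11). The second follows from $\sum_{t=0}^r(1+t)^{L-1}\le(1+r)^L$. □

PROOF OF THEOREM 2.1(a). We show at each level, for all $\mathcal F$ and $Q$, that
$$\rho(n\pi)=o(n)\ \Longrightarrow\ \|\xi_n-n\pi\|_{\mathcal F}=o(n)\ \text{ a.s.},\tag{4.13}$$
$$\rho(n\pi Q)=o(n)\ \Longrightarrow\ \rho(\xi_nQ)=o(n)\ \text{ a.s.}\tag{4.14}$$
By Lemma 3.1(d), the hypothesis of (4.13) is equivalent to $r_n\to0$. Note also that if $|\nu_n|\le n$ and $\rho(\nu_n)=o(n)$, then
$$\Phi_0(\nu_n)\le\sum_t\min\{\rho(\nu_n),2^{-t}n\}=o(n).$$

At level $K$ we use blocking, in the spirit of [12]. Let $\Psi(x_1,\dots,x_a)$ be either $\|\sum_r(\delta_{x_r}-\pi)\|_{\mathcal F}$ or $\rho(\sum_r\delta_{x_r}Q)$. It is symmetric, subadditive under concatenation, and at most $2a$. By Proposition 3.1, its mean for i.i.d. arguments with law $\pi$ is $o(a)$.

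Cut time into stretches of length $a\ell$, cut each stretch into $\ell$ progressions of step $\ell$, and average over the $a\ell$ possible offsets. This gives
$$\Psi(X_1,\dots,X_n)\le\frac1a\sum_{k\le n}\Psi(X_k,X_{k+\ell},\dots,X_{k+(a-1)\ell})+4a\ell.$$
By (B), the stationary chain is ergodic, so Birkhoff's theorem applies to this sum. The event of convergence is shift invariant, and by (B) it has probability one for every initial law. Thus, almost surely,
$$\limsup_n n^{-1}\Psi(X_1,\dots,X_n)\le a^{-1}\mathbb E_\pi\Psi(X_1,X_{1+\ell},\dots,X_{1+(a-1)\ell}).$$
As $\ell\to\infty$, the law of these $a$ states tends to $\pi^{\otimes a}$ in total variation. Letting $a\to\infty$ afterward proves (4.13) and (4.14). The assertion on $\mu_n^{(K)}$ is immediate from (B).

Now assume both statements at level $i+1$. By (4.2), Lemma 4.2 and dominated convergence, $\Delta_k\to0$ a.s., so $e_n=o(n)$. If $r_n\to0$, the same lemma gives $\|\mu_k-\pi\|_{\mathcal F}\to0$ a.s.

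Suppose $\rho(n\pi Q)=o(n)$. Since $\pi'GQ\le\pi Q$, the induction hypothesis gives $\rho(\xi'_nGQ)=o(n)$ a.s. By (4.12) with $\ell=1$, we get $\rho(\Theta_nGQ)=o(n)$, and hence $\Phi_0(\Theta_nGQ)=o(n)$. This includes the case $Q=\mathrm{Id}$ needed in (4.8).

Take $\lambda=1$ and $q=2\log n$. Under the respective hypotheses, the right sides of (4.8) and (4.9) are $o(n)$ a.s. Each variable exceeds $e$ times its bound with conditional probability at most $n^{-2}$. The Borel–Cantelli lemma completes the induction. □

PROOF OF THEOREM 2.1(b). We show at each level, for all $\mathcal F$, $Q$, $n$, $q\ge1$ and $0<\lambda\le1$, that
$$\big\|\,\|\xi_n-n\pi\|_{\mathcal F}\big\|_q\le C[\Phi_L(n\pi)+\sqrt{qn}],\tag{4.15}$$
$$\|\rho(\lambda\xi_nQ)\|_q\le C[\Phi_L(\lambda n\pi Q)+\lambda\sqrt{qn}].\tag{4.16}$$
At level $K$, condition (B′) bounds the total variation of $\mathbb E\xi_n-n\pi$ by a constant. Both statements then follow from Proposition 3.1.

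Assume them at level $i+1$, with index $L-1$. By (4.2) and Lemmas 4.2 and 4.3,
$$\|\Delta_k\|_q\le C\sqrt{q/k},\qquad\|e_n\|_q\le C\sqrt{qn}.\tag{4.17}$$
Next use the second inequality of Lemma 4.2, group the indices dyadically, and apply (4.11):
$$\sum_{k\le n}\big\|\,\|\mu_k-\pi\|_{\mathcal F}\big\|_q\le C\sqrt{qn}+C\sum_{k\le n'}\frac{\Phi_{L-1}(k\pi)}k\le C[\sqrt{qn}+\Phi_L(n\pi)].$$
Finally, apply (4.16) at level $i+1$ to each term of (4.10), with the kernel $GQ$. Since $\pi'GQ\le\pi Q$, (4.11) yields
$$\begin{aligned}\|\Phi_0(\lambda\Theta_nGQ)\|_q&\le C\sum_{t,u\ge0}\Big[\Phi_{L-1}(2^{-t/2-u\ell_t}\lambda n'\pi Q)+\lambda2^{-(t+u)/2}\sqrt{qn'}\Big]\\&\le C[\Phi_L(\lambda n\pi Q)+\lambda\sqrt{qn}].\end{aligned}$$
Substituting these bounds into (4.8) and (4.9) completes the induction.

To get (2.1), apply (4.15) and Lemma 3.1(d) to the centered class $\{(f-\pi(f))/2:f\in\mathcal F\}$. Since $kr_k$ is nondecreasing and $r_k\le2$, we have $2^{-t}r_{\lceil n2^{-t}\rceil}\le\min\{r_n,2^{1-t}\}$. Summing over $t$ gives (2.2). □

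Part (c) requires a finer form of (4.6). For $y\in D_j$, put
$$\Lambda g(y)=\frac p{\pi'(D_j)}\int_{D_j}\alpha(x,y)(g(y)-g(x))\,\pi(dx).$$
The operator $\Lambda/W$ is a difference of two sub-Markov kernels, each of which maps $\pi'$ to a measure below $\pi$. So $\tilde{\mathcal F}_l=\{\Lambda Q_lf/(2W):f\in\mathcal F\}$ is a class with $\rho_{\tilde{\mathcal F}_l}(s\pi')\le\rho_{\mathcal F}(s\pi)$.

LEMMA 4.5. *Assume* (A), (B′) *and $r_n(\mathcal F)\to0$. Then*
$$\sqrt k\;\mathbb E\sup_{g\in\mathcal F}|\mu_k(P_k-S)g-(\theta_k-\pi')(\Lambda g)|$$
*is at most $C$ and tends to zero.*

PROOF. For every $u>0$, we have $\rho(n\pi')\le\rho(n\pi/u)+n\pi'(w<u)$. So $\mathcal F$ is also Glivenko–Cantelli for $\pi'$. If $|\varphi|\le1$, then $\varphi\mathcal F$ is Glivenko–Cantelli for both measures, by Lemma 3.1(c) applied to the positive and negative parts of $\varphi$.

Let $\mathcal K$ consist of the functions $\mathbf 1_{D_j}\phi(\log w)$ with $\phi$ 2-Lipschitz and $|\phi|\le1$. Put
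$$\kappa_k=\sup_{\varphi\in\mathcal K}\|\theta_k-\pi'\|_{\varphi\mathcal F}+\sup_{\varphi\in\mathcal K}\|\mu_k-\pi\|_{\varphi\mathcal F}\le4.$$
On $\{w>u\}$, the family $\mathcal K$ is totally bounded in the supremum norm. The masses of $\{w\le u\}$ under $\theta_k$ and $\mu_k$ converge to limits that vanish as $u\downarrow0$. Hence Theorem 2.1(a), applied to finite nets, gives $\kappa_k\to0$ a.s.

Let $\nu$ be a signed measure with $\|\nu\|_{\mathcal I}\le1$. By (4.5), integrating $\alpha$ over $D_j$ against $\nu$ in one variable produces a function of the value $u$ of $w$ at the other variable. This function has the form
$$u^{-1}\int_0^uB(z)\,dz\qquad\text{or}\qquad u\int_u^\infty B(z)z^{-2}\,dz,\qquad|B|\le1.$$
Both forms are bounded by 1 and are 2-Lipschitz in $\log u$. For $g\in\mathcal F$ we therefore have
$$|\Gamma_j(\mu_k-\pi,\theta_k-\pi')|\le\Delta_k\kappa_k,$$
and each of $|\Gamma_j(\pi,\theta_k-\pi')|$ and $|\Gamma_j(\mu_k-\pi,\pi')|$ is at most $\kappa_k+\Delta_k$. Also $\Gamma_j(\pi,\pi')=0$ by (4.1).

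By (4.4), the supremum in the lemma is at most $C\Delta_k(\kappa_k+\Delta_k)$ when $\theta_k$ is good. Otherwise $\Delta_k>\eta$, and the same bound is trivial. The Cauchy–Schwarz inequality and (4.17) finish the proof. □

PROOF OF THEOREM 2.1(c). *Equicontinuity.* Put $\omega_{\mathcal F}(\nu)=\limsup_{s\to\infty}\rho_{\mathcal F}(s\nu)/\sqrt s$. We claim that, for every class, every $Q$ and every fixed $\lambda\in(0,1]$,
$$\limsup_n\frac{\mathbb E\|\xi_n-n\pi\|_{\mathcal F}}{\sqrt n}\le C\omega_{\mathcal F}(\pi),\qquad\limsup_n\frac{\mathbb E\rho(\lambda\xi_nQ)}{\sqrt n}\le C\sqrt\lambda\,\omega_{\mathcal F}(\pi Q).\tag{4.18}$$
We may assume that the relevant $\omega_{\mathcal F}(\nu)$ is finite. Then $\rho(s\nu)\le A\sqrt s$ for all $s>0$ and some $A$. At level $K$, the claim follows from Proposition 3.1 with $q=1$.

For the induction step, use (4.8) and (4.9) with $q=1$. There are three terms to estimate.

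First, $\mathbb Ee_n=o(\sqrt n)$. This follows from (4.17) with $q=2$, because almost surely $\sup_n\tau_n<\infty$ and $\theta_k(w<\Delta_k)\to0$.

Second, consider the $(t,u)$ term of (4.10), with the kernel $GQ$. Its mean divided by $\sqrt n$ has upper limit at most $C\sqrt\lambda\,2^{-t/4-u/2}\omega_{\mathcal F}(\pi Q)$. By (4.16), it is bounded for all $n$ by a fixed multiple of $2^{-t/4-u/2}$. We may therefore sum the upper limits.

Third, (4.3) and Lemma 4.5, applied to the classes $Q_l\mathcal F$, give
$$\sum_{k\le n}\mathbb E\|\mu_k-\pi\|_{\mathcal F}\le2W\sum_{l\ge0}\gamma_l\sum_{k\le n}\mathbb E\|\theta_k-\pi'\|_{\tilde{\mathcal F}_l}+o(\sqrt n).$$
By the induction hypothesis, with (4.15) providing domination in $l$, this is at most $(C\omega_{\mathcal F}(\pi)+o(1))\sqrt n$. Thus (4.18) holds.

Now let $\mathcal F$ be Donsker, and set
$$\mathcal F^\delta=\{(f-f'-\pi(f-f'))/4:\ f,f'\in\mathcal F,\ \operatorname{Var}_\pi(f-f')<\delta^2\}.$$
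By [15], Corollary 2.3.12, $\mathcal F$ is totally bounded in the standard deviation semimetric, and $\limsup_n\sqrt n\,r_n(\mathcal F^\delta)\to0$ as $\delta\to0$. Lemma 3.1(d) and (4.18) then show that $\sqrt n(\hat\pi_n-\pi)$ is asymptotically equicontinuous. By [15], Theorems 1.5.4 and 1.5.7, only finite-dimensional convergence remains. By the Cramér–Wold device, it suffices to treat one bounded $f$.

*One function.* We decompose level by level, as in [4]. Call an array $c_{n,k}\ge0$ *admissible* if, for some constant $A$, it is nonincreasing in $k$, vanishes for $k>n+A$, is at most $A\log^A(e+n/k)$, and satisfies $c_{n,\lceil ns\rceil}\to c(s)$ for some function $c$ on $(0,1)$. We show that
$$n^{-1/2}\sum_kc_{n,k}(f(X_k)-\pi(f))$$
has a centered normal limit for every admissible array. The array $\mathbf 1_{\{k\le n\}}$ gives the result.

Let $g$ be a bounded solution of $g-Sg=f-\pi(f)$; at level $K$, read $P_k=S=T^{(K)}$. Then
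$$f(X_k)-\pi(f)=[g(X_{k+1})-P_kg(X_k)]+[g(X_k)-g(X_{k+1})]+(P_k-S)g(X_k).$$
The weighted sum of the second terms is $O(c_{n,1})=o(\sqrt n)$.

By (4.6) with $\mu=\delta_x$ and part (a), we have $z_k:=\sup|(P_k-S)g|\to0$ a.s., and likewise for $g^2$. After the finite time $\sup_n\tau_n$, Lemma 4.1 bounds the conditional covariances of the third terms by $Cz_kz_l\gamma_{|k-l|}$. Their weighted sum thus has conditional variance $o(n)$ a.s. By Lemma 4.5, its conditional mean equals, up to $o(\sqrt n)$ in $L^1$,
$$\sum_lc'_{n,l}\big(\Lambda g(X_l^{(i+1)})-\pi'(\Lambda g)\big),\qquad c'_{n,l}=\sum_{k\ge1\vee(l-N)}\frac{c_{n,k}}{k+N}.$$
The array $c'$ is admissible. By induction, this $\mathcal G$-measurable sum, divided by $\sqrt n$, has a centered normal limit. At level $K$ the third terms vanish.

Given $\mathcal G$, the first terms are bounded martingale differences. Their conditional variances are $V(X_k)+o(1)$, where $V=Sg^2-(Sg)^2$. Part (a) and summation by parts give
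$$n^{-1}\sum_kc_{n,k}^2V(X_k)\to\pi(V)\int_0^1c(s)^2\,ds\quad\text{a.s.}$$
By the martingale central limit theorem, the conditional characteristic function of their normalized sum converges a.s. to that of a fixed centered normal law. This sum is therefore asymptotically independent of the $\mathcal G$-measurable one, and the induction is complete. □

**5. Lower bounds.**

PROOF OF THEOREM 2.2(a). Put $\beta=(1-p)\varepsilon_i$. Every transition of chain $i$ is minorized by $\beta\pi$. We may thus let independent $\beta$-coins decide when the next state is a fresh draw from $\pi$. Call $k\in\{2,\dots,n\}$ *isolated* if both $X_k$ and $X_{k+1}$ are fresh draws. The number $B$ of isolated times has mean $(n-1)\beta^2$.

Condition on the coins, the hotter chains and the states at all other times. The isolated states are then i.i.d. with law $\pi$. So $\xi_n-n\pi=a+V$, where $a$ is fixed and $V$ is a sum of $B$ independent copies of $\delta_Z-\pi$. Under this conditioning, Jensen's inequality gives $\|a\|_{\mathcal F}\le\mathbb E\|a+V\|_{\mathcal F}$. Hence
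$$2\,\mathbb E\|a+V\|_{\mathcal F}\ge\mathbb E\|V\|_{\mathcal F}\ge Br_n.$$
Take expectations and use $n-1\ge n/2$. □

PROOF OF THEOREM 2.2(b). Let $\mathcal X=[0,1]$, $h(x)=x$ and $0=H_0<\dots<H_K<1$. At every level, use the Metropolis kernel with proposal uniform on $[x-1,x+1]$. Then (M) holds, every $\alpha^{(j)}$ is bounded below, and $T^{(K)}(x,\{x\})\ge1/2$.

For a large integer $z$, put $n=z^8$ and $d=z^6$. Partition $[0,1]$ into $n^3$ intervals of equal $\pi^{(i)}$-mass. Let $\mathcal C_n$ consist of the indicators of unions of at most $d$ of them. An i.i.d. sample of size $n$ occupies distinct intervals with probability at least $1-1/n$. Since $d/n=n^{-1/4}$, this gives
$$\tfrac12n^{-1/4}\le r_n(\mathcal C_n)\le2n^{-1/4}.\tag{5.1}$$

Cut the first $z^7$ steps of the hottest chain into segments of length $\ell=\lfloor\frac12\log_2z\rfloor$. Given the past, the chain is constant on a segment with probability at least $z^{-1/2}$. By comparison with a binomial variable, for large $z$ there are at least $d$ constant segments with probability at least $1/2$. On this event, let $A$ be the union of the intervals containing the values of the first $d$ such segments.

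Let $u_j(k)$ be the expected number of visits of chain $j$ to $A$ by time $k$, given the hottest chain. Then $u_K(k)\ge d\ell$ for $k\ge z^7$. For $j<K$ and $l\ge2$, condition (M) shows that $\mu_l^{(j)}$ gives mass at least $c$ to every ring. Hence $\mu^{(j)}_{l+1}(A)\ge c\,\hat\pi^{(j+1)}_{l+N}(A)$, and
$$u_j(k)\ge c\sum_{2\le l<k}\frac{u_{j+1}(l)}{l+N}.$$
If $L\ge1$, induction on $a=0,\dots,L$ gives $u_{K-a}(k)\ge c\,d\ell(\log z)^a$ for $k\ge z^{7+a/L}$. In all cases, $u_i(n)\ge c\,d(\log n)^{L+1}$. Since $\pi^{(i)}(A)\le d/n^3$, for large $z$ we have
$$\mathbb E\|\hat\pi_n^{(i)}-\pi^{(i)}\|_{\mathcal C_n}\ge c\,n^{-1/4}(\log n)^{L+1}.\tag{5.2}$$

It remains to combine these classes into one. Set $b_1=1$. Given $b_a$, choose an eighth power $n_a$, larger than the earlier ones, so large that $b_a\ge n_a^{-1/12}$ and the finite class $\bigcup_{a'<a}b_{a'}\mathcal C_{n_{a'}}$ has $r_{n_a}\le n_a^{-1/3}$. Put $b_{a+1}=b_an_a^{-1/4}$, so that $n_a^{-1/3}\le b_{a+1}\le n_a^{-1/4}$.

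Let $\mathcal F=\bigcup_ab_a\mathcal C_{n_a}$. The functions with index greater than $a$ take values in $[0,b_{a+1}]$. By (5.1),
$$\tfrac12b_{a+1}\le r_{n_a}(\mathcal F)\le4b_{a+1}.$$
In particular, $r_n(\mathcal F)\to0$ and $r_{n_a}(\mathcal F)\ge n_a^{-1/3}/2$. By (5.2), the mean error of the sampler at time $n_a$ is at least $c\,b_{a+1}(\log n_a)^{L+1}$. This is at least a constant multiple of $r_{n_a}\log^{L+1}(4/r_{n_a})$. □
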